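# Privately Learning Structure Beyond Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing the $d$ coordinate means of a dataset under differential privacy takes about $\sqrt d$ samples. Singhal and Steinke showed that an unknown linear subspace containing the data can be learned without paying this cost. We determine how much can be saved when the unknown structure need not be linear.

Suppose the $d$ attributes fall into $k$ unknown clusters of relative diameter $\gamma$. Up to a factor $d^{o(1)}$, the sample complexity is $\min\{k,(kd)^{1/4}\}$ when $k\gamma\ll1$, and $(kd)^{1/4}+\sqrt{\gamma d}$ when $k\gamma\gg1$. More generally, we give matching bounds for every profile of covering numbers. Attributes of metric dimension $v$ cost $O(1)$ samples if $v<1$, and $d^{(v+1)/(2v+4)\pm o(1)}$ if $v\ge1$. For Boolean data, a hereditary property allows dimension-independent estimation exactly when it bounds the Littlestone dimension. Every other hereditary property costs at least $d^{1/3-o(1)}$.

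## 1 Introduction

Let $X$ consist of $n$ points in $[0,1]^d$, one per individual. Privately releasing its mean to constant accuracy in every coordinate takes $n=\tilde\Theta(\sqrt d)$ samples [BUV14]. The hard datasets have $d$ independently generated attributes. In many applications, however, attributes are near-copies of one another or vary smoothly with a few hidden parameters. An analyst who knows these relations can release a few representative attributes and infer the others. For an analyst who does not, the relations are themselves private information.

Singhal and Steinke [SS21] asked whether such structure can be learned privately. They showed that a linear subspace can, with a number of samples independent of $d$. Subspaces are very rigid, since a few points determine them exactly. This leaves the general question:

> Which kinds of unknown structure reduce the cost of privacy, and by how much?

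We answer it for structure measured by covering numbers. For Boolean data, we also identify every hereditary structure that removes the dependence on $d$.

The distance between attributes $i,j\in[d]$ is
$$\rho_X(i,j)=\sum_{x\in X}|x_i-x_j|.$$
We call $X$ **$(k,\gamma)$-clustered** if $[d]$ can be partitioned into at most $k$ classes of $\rho_X$-diameter at most $\gamma n$. The partition is not given to the algorithm, and privacy must hold for all inputs.

An algorithm is *$\alpha$-accurate* on $X$ if, with probability at least $0.9$, its output is within $\alpha$ of the mean $\mu(X)$ in every coordinate. For a family $\mathcal F$ of datasets, let $n^*(\mathcal F,d)$ be the least $n_0$ with this property: for every $n\ge n_0$, some $(1,n^{-2})$-differentially private algorithm is $0.1$-accurate on all $n$-point, $d$-attribute members of $\mathcal F$.

### 1.1 Our Contributions: The General Case

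Define
$$R(k,\gamma)=\begin{cases}\min\{k,(kd)^{1/4}\}&\text{if }k\gamma<1,\\ (kd)^{1/4}+\sqrt{\gamma d}&\text{if }k\gamma\ge1.\end{cases}$$

**Theorem 1.1 (Main Result – General Case).** *Let $K:[0,1]\to[d]$ be any function. Let $\mathcal F_K$ be the family of datasets that are $(K(\gamma),\gamma)$-clustered for every $\gamma$. For absolute constants $c,C>0$,*
$$\frac{c}{\log d}\,\inf_\gamma R\big(K(\gamma)/3,\gamma\big)\;\le\; n^*(\mathcal F_K,d)\;\le\; e^{C(\log\log d)^2}\,\inf_\gamma R\big(CK(\gamma),\gamma\big).$$
*The lower bound holds already for Boolean data.*

A promise at a single scale is the special case in which $K=d$ at all other scales.

The theorem is new even when the dataset has exactly $k$ distinct attributes. Knowing which attributes coincide would make the cost $\tilde\Theta(\sqrt k)$, and ignoring the structure makes it $\tilde\Theta(\sqrt d)$. For $k\ge d^{1/3}$, the true cost is the geometric mean of the two. Such data lie in a $k$-dimensional subspace, and we exploit that subspace with far fewer than $k$ samples.

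**Corollary 1.2.** *Fix $v>0$ and let $K(\gamma)=\min\{d,\lceil(3/\gamma)^v\rceil\}$, with $K(0)=d$. If $v<1$, then $n^*(\mathcal F_K,d)=O_v(1)$. If $v\ge1$, then*
$$n^*(\mathcal F_K,d)=d^{\frac{v+1}{2v+4}\pm o(1)}.$$

Covering numbers of order $\gamma^{-v}$ arise whenever $x_i=F(z,\theta_i)$, where $z$ describes the individual, $\theta_i\in[0,1]^v$ describes the attribute, and $F$ is Lipschitz in $\theta$. The function $F$ and all the $\theta_i$ may be unknown, and the data may have full rank.

### 1.2 Our Contributions: The Dimension-Free Case

A family of Boolean matrices is *hereditary* if it is closed under permuting and deleting points and attributes. Examples include bounded rank over any field and bounded sign-rank. The *staircase* of order $t$ is the matrix $(\mathbf 1[u\le i])_{u,i\in[t]}$.

**Theorem 1.3 (Main Result – Dimension-Free Case).** *Every hereditary family $\mathcal F$ falls into exactly one of three cases.*

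1. *$\mathcal F$ omits some staircase. Then $n^*(\mathcal F,d)=O_{\mathcal F}(1)$.*
2. *$\mathcal F$ contains all staircases but omits some matrix. Then its attributes have VC dimension at most some finite $v\ge1$, and*
$$d^{1/3-o(1)}\le n^*(\mathcal F,d)\le d^{\frac{v+1}{2v+4}+o(1)}.$$
3. *$\mathcal F$ contains all matrices. Then $n^*(\mathcal F,d)=\tilde\Theta(\sqrt d)$, by [BUV14].*

The algorithms can also be used to release the structure itself, as a coarse clustering of the attributes (Proposition 5.1).

Some gaps remain. Theorem 1.1 locates the transition in $k\gamma$ only up to a constant, and we do not optimize the dependence on accuracy. The two exponents in case 2 of Theorem 1.3 agree only for $v=1$. We attain the rate of Theorem 1.1 in polynomial time when it is at least $d^{2/5}$. Below that, our algorithms take time exponential in $n$.

### 1.3 Related Work

*Unknown linear structure.* Tsfadia [Tsf24] extended [SS21] to a distribution-free setting. Kaplan et al. [KMM+25] and Moran and Yan [MY26] compute private spans without a general-position assumption. The latter algorithm loses $\tilde O(k)$ points on rank-$k$ data, which already yields the $\tilde O(k)$ branch of Theorem 1.1 at $\gamma=0$. Dagan et al. [DJY+24] study anisotropic Gaussians. Gaucher et al. [GLS+26] show that, for a Gaussian on a random $k$-dimensional subspace, the low rank cannot be exploited until $n$ is nearly $k$.

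*Known structure.* Query release can exploit a known data domain [BLR08, HR10] or public samples [BCM+20]. A known concept class is privately learnable, and privately sanitizable, exactly when its Littlestone dimension is finite [ALMM19, BLM20, GGKM21]. Those algorithms receive the class as input. Theorem 1.3 finds the same boundary when the class is unknown. Crossing it then costs much more: thresholds in a known order need only $\mathrm{poly}(\log^*d)$ samples (see the discussion in [GGKM21]), against $d^{1/3\pm o(1)}$ here.

*Fingerprinting.* Our lower bound uses the reduction of [BUV14] and combines the codes of Boneh and Shaw [BS98] and Tardos [Tar08]. Its $d^{1/3}$ endpoint is the Boneh–Shaw bound, which Bun, Nissim and Stemmer [BNS16] applied to learning many thresholds. Hiding code positions by a random permutation also appears in [PTU24].

**Limitations of Prior Work.** On data with $k$ distinct attributes, private spans and noise addition give $\tilde O(\min\{k,\sqrt d\})$. This saves nothing once $k\ge\sqrt d$. For $\gamma>0$ the data need have neither low rank nor an eigenvalue gap. To our knowledge, no earlier work gives the rates in Theorem 1.1 or case 1 of Theorem 1.3.

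### 1.4 Our Techniques

The main algorithm privately chooses about $k$ *reference attributes* and releases their sums. It estimates every other sum by averaging over references within distance about $\lambda$. If the released values are Lipschitz in $\rho_X$, an individual affects the estimate for attribute $i$ only to the extent that her entries differ between $i$ and the nearby references. For an average individual this difference is about $\lambda/n$. Noise of size $\sqrt{\lambda d/n}$ should therefore suffice, which is affordable when $\lambda\le n^3/d$.

There are two obstacles. First, the noise on the references must be below $\lambda$, or it destroys the Lipschitz property. A direct release has noise $\sqrt k$, which is too large. We therefore iterate. Interpolating at scale $\tau$ lets us release the references again with noise $\sqrt{\tau k/n}$, and this becomes the next scale. The scales reach $k/n$ in $O(\log\log d)$ rounds, and the condition $k/n\le n^3/d$ is exactly $n\ge(kd)^{1/4}$. The interpolation is a partition of unity of the kind used in Lipschitz extension [LN05].

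Second, privacy must hold for every individual, including those far from average. We bound each individual's squared influence by her marginal contribution to a monotone potential $\Phi$. We then run the algorithm on a subset $A$ drawn with probability proportional to $e^{-\Phi(A)}$, which almost never contains an influential individual. When $\Phi$ is a multiple of the rank, this is close to the structural exponential mechanism of [MY26]. Our main potentials are real-valued and control sensitivity.

For the lower bound, a Boneh–Shaw staircase forces the output to jump across some block of individuals. The jump lets the attacker read off a pirate word for a Tardos code hidden in that block.

For case 1 of Theorem 1.3, we use the good sets of Malliaris and Shelah [MS14]. They give one accurate vector that most small subsamples can reproduce exactly. We then select such a vector from lists, as in [GGKM21].

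## 2 Notation and Background

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $\alpha\in(0,0.1]$, and $d$ exceeds an absolute constant. Datasets are multisets, and their subsets are indexed by individuals. We write $A+x$ and $A-x$ for adding and removing a point. The letters $c,C$ denote absolute constants that may change from line to line.

### 2.1 Combinatorial and Probability Preliminaries

For a nonempty set $W\subseteq\{0,1\}^d$, the Littlestone dimension is defined recursively. It is always at least $0$. It is at least $\ell+1$ if some attribute splits $W$ into two nonempty parts, each of dimension at least $\ell$. The *VC dimension of the attributes* is that of the sets $\{x\in W:x_i=1\}$, $i\in[d]$.

**Lemma 2.1.**

1. *If $W$ has Littlestone dimension $\ell\ge1$, it contains a staircase of order $\lfloor\log_2\ell\rfloor$, up to permutations (Shelah; see [ALMM19]). Its attributes have VC dimension less than $2^{\ell+1}$ [Ass83].*
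2. *A Boolean dataset whose attributes have VC dimension at most $v$, where $v\ge1$, is $((C/\gamma)^v,\gamma)$-clustered for all $\gamma\in(0,1]$ [Hau95].*
3. *For a set family of VC dimension at most $v$, where $v\ge1$, the expected maximum error of the frequencies in a uniform sample of size $s$ is at most $C\sqrt{v/s}$ [Ver18].*

Item 3 and the Chernoff and Hoeffding bounds remain valid for sampling without replacement, by Hoeffding's convex comparison [Hoe63].

**Lemma 2.2 (Tardos codes [Tar08]).** *For $h\ge1$ and $\beta<1/2$, there is a random codebook of $h$ binary words of length $O(h^2\log(1/\beta))$, with an accusation rule sharing its randomness, such that the following hold. Call a word feasible if it agrees with the codewords wherever they all agree.*

1. *For a word computed from the codebook, the probability that it is feasible and nobody is accused is at most $\beta$.*
2. *For a word computed from the codewords of users other than $u$, the probability that $u$ is accused is at most $\beta$.*

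### 2.2 Privacy Preliminaries

Write $U\approx_{\varepsilon,\delta}V$ if $\Pr[U\in E]\le e^\varepsilon\Pr[V\in E]+\delta$ for all events $E$, and likewise with $U$ and $V$ exchanged. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(X)\approx_{\varepsilon,\delta}M(X')$ whenever $X'$ is obtained by replacing one point of $X$. A guarantee $\approx_{\varepsilon,\delta}$ for adding a point gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP. The parameter $n$ in our algorithms is public and stays fixed in such comparisons.

We use post-processing, basic composition and advanced composition [DR14]. Basic composition tolerates *bad transcripts*, in the following sense. Suppose the guarantee for each round holds whenever the transcript so far is good. Suppose also that each of the two runs produces a bad transcript with probability at most $\beta$. Then composition holds with an extra $\beta$ in the additive term. To see this, let the second run imitate the first once its transcript turns bad. This does not change the probability of any good transcript.

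**Lemma 2.3.**

1. *(Gaussian mechanism [DR14].) If $\|a-b\|_2\le\Delta$, $L\ge1$ and $\sigma\ge2\Delta\sqrt L/\varepsilon$, then $\mathcal N(a,\sigma^2I)\approx_{\varepsilon,e^{-L}}\mathcal N(b,\sigma^2I)$.*
2. *(Subsampling [BBG18].) Running an $(8,\delta)$-DP algorithm on a uniformly random subset of $n'=\lfloor e^{-8}\varepsilon n\rfloor$ points is $(\varepsilon,\delta)$-DP.*
3. *(Sparse selection [GKM20].) There is an algorithm that takes $t$ lists of size at most $N$ and is $(\varepsilon,\delta)$-DP with respect to replacing one list. With probability $0.99$, the number of lists containing its output is within $O(\varepsilon^{-1}\log\frac{tN}{\varepsilon\delta})$ of the maximum.*

### 2.3 Tilted Subsampling

A *potential* is a function $\Phi\ge0$ on datasets with $\Phi(A+x)\ge\Phi(A)$. Let $\mathrm{Tilt}_\Phi(X)$ be a random subset $A\subseteq X$, drawn with probability proportional to $e^{-\Phi(A)}$.

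**Lemma 2.4.** *Fix $X$, a point $x$, an algorithm $M$ and a potential $\Phi$.*

1. *Suppose $M(A)\approx_{\varepsilon_0,\delta_0}M(A+x)$ for every $A\subseteq X$ with $\Phi(A+x)-\Phi(A)\le L$. Then*
$$M(\mathrm{Tilt}_\Phi(X))\approx_{\varepsilon_0+1,\;\delta_0+e^{-L}}M(\mathrm{Tilt}_\Phi(X+x)).$$
2. *For $A=\mathrm{Tilt}_\Phi(X)$, every attribute $i$ and every $t>0$,*
$$\Pr\Big[\Big|\sum_{y\in A}y_i-\frac12\sum_{y\in X}y_i\Big|>t\Big]\le2\exp\big(\Phi(X)-2t^2/|X|\big).$$

*Proof.* Let $W$ and $W'$ be the normalizing constants for $X$ and $X+x$. Monotonicity gives $W\le W'\le2W$. Fix an event, and let $p,p'$ be its probabilities in the two runs. Let $p_A$ be its probability under $M(A)$.

Keeping only the subsets that omit $x$ shows that $p'\ge p/2$. In the other direction, every $A\subseteq X$ satisfies
$$e^{-\Phi(A+x)}p_{A+x}\le e^{-\Phi(A)}\big(e^{\varepsilon_0}p_A+\delta_0+e^{-L}\big).$$
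This follows from the hypothesis if the increment of $\Phi$ is at most $L$, and from $p_{A+x}\le1$ otherwise. Summing over $A$ gives $p'\le(1+e^{\varepsilon_0})p+\delta_0+e^{-L}$.

For the second part, each subset has probability at most $e^{\Phi(X)}2^{-|X|}$. Apply Hoeffding's inequality to a uniformly random subset. ∎

## 3 Dimension-Free Case

We give two conditions under which the sample complexity does not depend on $d$.

**Theorem 3.1.** *If $k\gamma\le c\alpha\varepsilon$ and $n\ge Ck\log(1/\delta)/(\alpha^2\varepsilon)$, then some $(\varepsilon,\delta)$-DP algorithm is $\alpha$-accurate on all $(k,\gamma)$-clustered datasets.*

**Theorem 3.2.** *If $\ell\ge1$ and $n\ge\alpha^{-C\ell}\varepsilon^{-1}\log\frac1{\varepsilon\delta}$, then some $(\varepsilon,\delta)$-DP algorithm is $\alpha$-accurate on all Boolean datasets of Littlestone dimension at most $\ell$.*

Exponential dependence on $\ell$ is necessary. Any $2^\ell$ points have Littlestone dimension at most $\ell$, so the unrestricted lower bound [BUV14] applies to them once $d$ is large.

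> **Algorithm 1 (Small clusters).**
>
> 1. Draw a random subset $X'$ of $n'=\lfloor e^{-8}\varepsilon n\rfloor$ points. Set $s=\alpha n'/(20k)$ and $L=\ln(17/\delta)$.
> 2. Let $\mathcal P(A)$ be the partition of $[d]$ into the connected components of the graph $\{ij:\rho_A(i,j)\le s\}$. Draw $A=\mathrm{Tilt}_\Phi(X')$ with $\Phi(A)=2L|\mathcal P(A)|$.
> 3. If $|\mathcal P(A)|>k$, return $\bot$. Otherwise, for each component with least element $i$, give all its attributes the estimate $\frac2{n'}\big(\sum_{x\in A}x_i+\mathcal N(0,4kL)\big)$.

> **Algorithm 2 (Bounded Littlestone dimension).**
>
> 1. Set $\eta=\alpha/20$. Round all entries to $\{0,1\}$. Draw $t$ disjoint random subsamples of size $s=\lceil C\eta^{-5(\ell+2)}\rceil$.
> 2. For each subsample $Y$, list the vectors $\sum_{a=1}^g w_a\,\mathrm{maj}(Y_a)$ that are within $4\eta$ of $\mu(Y)$ in $\ell_\infty$. Here $g\le\eta^{-\ell-1}$, each $Y_a$ is a subset of $Y$, each $w_a\in[0,1]$ is a multiple of $\eta^{\ell+2}$, and $\mathrm{maj}$ is the coordinatewise majority with ties sent to $0$.
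> 3. Apply sparse selection to the lists.

The lists have size at most $N=\exp(\eta^{-O(\ell)})$. We take $t=\lceil C\varepsilon^{-1}\log\frac N{\varepsilon\delta}\rceil$, so that the selection error is at most $t/2$. The hypothesis of Theorem 3.2 ensures $n\ge ts$.

### 3.1 Privacy

**Lemma 3.3.** *Algorithms 1 and 2 are $(\varepsilon,\delta)$-DP.*

*Proof.* In Algorithm 1, $\mathcal P(A+x)$ refines $\mathcal P(A)$. Hence $\Phi$ is a potential, and an increment of at most $L$ forces the two partitions to be equal. In that case step 3 either returns $\bot$ on both sets or is a Gaussian mechanism with sensitivity $\sqrt k$. By Lemma 2.4, steps 2–3 satisfy $\approx_{2,2e^{-L}}$ for adding a point, so they are $(4,\delta)$-DP. Subsampling finishes the proof.

In Algorithm 2, replacing a point changes at most one list. ∎

### 3.2 Accuracy

*Proof of Theorem 3.1.* For small $c$ we have $\gamma n\le s$. So for every $A\subseteq X'$, each component of $\mathcal P(A)$ is a union of classes. It follows that $|\mathcal P(A)|\le k$ and that each component has $\rho_A$-diameter at most $2ks=\alpha n'/10$.

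Fix one representative of each class. We have $\Phi(X')\le2kL$, and $n'$ is a large multiple of $kL/\alpha^2$. Each of the following therefore holds with probability $0.99$:

- the representatives' means on $X'$ are within $\alpha/10$ of their means on $X$;
- their sums over $A$, multiplied by $2/n'$, are within $\alpha/10$ of their means on $X'$ (Lemma 2.4);
- every noise term, multiplied by $2/n'$, has absolute value at most $\alpha/10$.

Compare an attribute with its representative, and the representative with the least element of its component. The total error is at most $\gamma+3\alpha/10+\alpha/5\le\alpha$. ∎

*Proof of Theorem 3.2.* Call a set $G$ of points *good* if every attribute takes one value on more than $(1-\eta)|G|$ of them. If a set $W$ is not good, some attribute splits it into two parts of size at least $\eta|W|$, and one part has smaller Littlestone dimension. Sets of dimension $0$ are good. So every nonempty $W\subseteq X$ contains a good set of size at least $\eta^\ell|W|$. This is the argument of [MS14].

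Remove good sets in this way until at most $\eta n$ points remain. We obtain disjoint good sets $G_1,\dots,G_g$, each of size at least $\eta^{\ell+1}n$. Let $w_a$ be $|G_a|/n$ rounded down to a multiple of $\eta^{\ell+2}$, and put
$$y^*=\sum_a w_a\,\mathrm{maj}(G_a).$$
The leftover points, the minority values and the rounding each contribute error at most $\eta$. Thus $\|y^*-\mu(X)\|_\infty\le3\eta$.

Call a subsample $Y$ *typical* if it estimates the frequencies of all sets $\{x\in G_a:x_i=b\}$ and $\{x\in X:x_i=1\}$ within $\eta^{\ell+2}$. These sets form $2g+1$ families, each of VC dimension below $2^{\ell+1}$. By Lemma 2.1 and Markov's inequality, $Y$ is typical with probability $0.99$. A typical $Y$ has $\mathrm{maj}(Y\cap G_a)=\mathrm{maj}(G_a)$ for all $a$, and $\|\mu(Y)-\mu(X)\|_\infty\le\eta$. Its list therefore contains $y^*$, and every member of its list is within $5\eta\le\alpha$ of $\mu(X)$.

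With probability $0.95$, at most $0.2t$ subsamples are atypical. Then, with probability $0.99$, the selected vector lies in at least $0.3t$ lists. One of these belongs to a typical subsample. ∎

## 4 General Case

**Theorem 4.1.** *If*
$$n\ge\frac{e^{C(\log\log d)^2}\log^6(d/\delta)}{\alpha^2\varepsilon}\Big((kd)^{1/4}+\sqrt{\gamma d}+d^{1/3}\Big),$$
*then some $(\varepsilon,\delta)$-DP algorithm is $\alpha$-accurate on all $(k,\gamma)$-clustered datasets. With $d^{2/5}$ in place of $d^{1/3}$, it can be made to use $\mathrm{poly}(n,d)$ real arithmetic and sampling operations.*

Set
$$L=3\ln(d/\delta),\qquad H=10\ln^2d,\qquad T=\lceil\log_2\log_2d\rceil.$$
Then $H\le2L^2$, $T+1\le L$ and $H^T=e^{O((\log\log d)^2)}$.

We first subsample as in Lemma 2.3. **From here through Section 4.4, $X$ denotes the subsample and $n$ its size.** For a constant $C_2$ as large as we wish,
$$n\ge C_2\,\alpha^{-2}L^6H^T\big((kd)^{1/4}+\sqrt{\gamma d}+d^{1/3}\big).\tag{1}$$
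By Chernoff and union bounds, with probability $0.99$ subsampling moves each mean by at most $\alpha/4$ and leaves every class with diameter at most $2\gamma n+L$. It remains to give an $(8,\delta)$-DP algorithm with error $3\alpha/4$ on such data.

If $n\ge6\sqrt dL/\alpha$, the Gaussian mechanism does this. So assume $n<6\sqrt dL/\alpha$, which together with (1) implies $n\le d$. For a large constant $C_1$, set
$$m=\frac{\alpha^2n}{1024},\qquad\lambda=2\gamma n+C_1L^9\Big(1+\frac km\Big),\qquad\lambda_t=\lambda\,(n/\lambda)^{2^{-t}}.$$
Applying (1) to each of the three terms of $\lambda$ gives the first inequality below. The upper bound on $n$ then gives the second:
$$L^8H^{2T}\lambda d\le c\,\alpha^4n^3,\qquad H^{2T}\lambda\le c\,\alpha^2n.\tag{2}$$
Here $c$ can be made arbitrarily small by increasing $C_2$. The scales satisfy
$$n=\lambda_0\ge\dots\ge\lambda_T\ge\lambda,\qquad\lambda_{t+1}^2=\lambda\lambda_t,\qquad\lambda_T\le2\lambda.$$

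For a dataset $B$, a scale $\tau$ and a nonempty $S\subseteq[d]$, define
$$Z_B^{\tau,S}(i)=\sum_{j\in S}e^{-\rho_B(i,j)/\tau},\qquad P_B^{\tau,S}(i,j)=\frac{e^{-\rho_B(i,j)/\tau}}{Z_B^{\tau,S}(i)}.$$
The *interpolation* of $g:S\to\mathbb R$ is the function $(I_B^\tau g)(i)=\sum_{j\in S}P_B^{\tau,S}(i,j)g(j)$ on $[d]$. Finally, let $\pi_B(i)=1/Z_B^{\lambda,[d]}(i)$.

> **Algorithm 3 (Iterated interpolation).**
>
> 1. Draw $A=\mathrm{Tilt}_\Psi(X)$, where $\Psi(A)=\frac m{3k}\sum_i\pi_A(i)$.
> 2. Draw independent $N_i\sim\mathrm{Poisson}(3L\pi_A(i))$ and let $S=\{i:N_i>0\}$. If $S=\emptyset$ or $|S|>1000Lk$, return $\bot$.
> 3. Put $J_t=S$ for $t<T$ and $J_T=[d]$. Draw $B=\mathrm{Tilt}_\Phi(A)$, where
> $$\Phi(B)=\frac m{HT}\sum_{t=1}^T\frac1{|J_t|}\sum_{i\in J_t}\ln\frac{|S|}{Z_B^{\lambda_t,S}(i)}.$$
> 4. Let $f_0=\sum_{x\in B}x$. For $t=0,\dots,T$, draw
> $$g_{t+1}=f_t|_{J_t}+\mathcal N(0,\sigma_t^2I),\qquad\sigma_t^2=8L^7H^{2t}\lambda_t|J_t|/m,$$
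> and, if $t<T$, set $f_{t+1}=I_B^{\lambda_{t+1}}g_{t+1}$. Return $\frac4n\,g_{T+1}$.

Adding a point can only decrease each $Z$, so $\Psi$ and $\Phi$ are potentials.

### 4.1 Reference Attributes and Interpolation

Let $r=2\lambda\ln^2d$. Say that $S$ *covers* $B$ if every attribute is within $\rho_B$-distance $r$ of $S$. If $S$ covers $B$, it covers every subset of $B$. The next two lemmas make no clustering assumption.

**Lemma 4.2.** *Let $S(A)$ be the set drawn in step 2.*

1. *For every $A$, with probability at least $1-de^{-L}$, every attribute is within $\rho_A$-distance $r-1$ of $S(A)$.*
2. *If $\Psi(A+x)-\Psi(A)\le L$, then $S(A)\approx_{1,e^{-L}}S(A+x)$.*

*Proof.* Fix $i$, and let $D_t$ be the $\rho_A$-ball of radius $t\lambda\ln d$ around $i$. Since $1\le|D_t|\le d$, some integer $0\le t\le\log_2d$ has $|D_{t+1}|\le2|D_t|$. For $j\in D_t$, the attributes outside $D_{t+1}$ contribute at most $1$ in total to $Z_A^{\lambda,[d]}(j)$. Hence $\pi_A(j)\ge1/(3|D_t|)$, and $S(A)$ misses $D_t$ with probability at most $e^{-L}$. As $\lambda\ln d\log_2d\le r-1$, a union bound proves the first part.

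For the second part, let $\nu_i\le\nu_i'$ be the Poisson rates for $A$ and $A+x$. Then
$$u_i:=\ln(\nu_i'/\nu_i)\in[0,1/\lambda],\qquad\sum_i(\nu_i'-\nu_i)\le9L^2k/m.$$
The log-likelihood ratio is $\mathcal L=\sum_i(N_iu_i-\nu_i'+\nu_i)$. For $s=2L\le\lambda$,
$$\ln\mathbb E_{\nu'}e^{s\mathcal L}=\sum_i\nu_i'\big(e^{su_i}-1-s(1-e^{-u_i})\big),$$
$$\ln\mathbb E_{\nu}e^{-s\mathcal L}=\sum_i\nu_i\big(e^{-su_i}-1+s(e^{u_i}-1)\big).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, both are at most $2s^2\sum_i\nu_i'u_i^2$. Since $\nu_i'u_i\le2(\nu_i'-\nu_i)$, this is at most $144L^4k/(m\lambda)\le L$. By Markov's inequality, the privacy loss in either direction exceeds $1$ with probability at most $e^{L-s}=e^{-L}$. ∎

Call $g:S\to\mathbb R$ *$(G,\tau)$-smooth for $B$* if $|g(j)-g(j')|\le G(\rho_B(j,j')+\tau)$ for all $j,j'\in S$.

**Lemma 4.3.** *Suppose $S$ covers $B$, $\tau\ge\lambda$, and $g$ is $(G,\tau)$-smooth for $B$. Then:*

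1. *$\sum_jP_B^{\tau,S}(i,j)\rho_B(i,j)\le(H/2-1)\tau$ for all $i$;*
2. *$I_B^\tau g$ is $GH$-Lipschitz with respect to $\rho_B$;*
3. *for all $x\in B$ and all $i$,*
$$\big|I_B^\tau g(i)-I_{B-x}^\tau g(i)\big|^2\le G^2H^2\tau\,\ln\frac{Z_{B-x}^{\tau,S}(i)}{Z_B^{\tau,S}(i)}.$$

*Proof.* Write $\rho=\rho_B$. Fix $i$ and a function $u:S\to[-1,1]$. For $s\in[0,1]$, let $\mathbb E_s$ denote expectation over $j\in S$ drawn with weight $e^{-\rho(i,j)/\tau+su(j)}$. The total weight is at least $e^{-r/\tau-1}$. So for $z\ge0$, the event $\rho(i,j)>r+\tau(\ln d+2+z)$ has probability at most $e^{-z}$. Therefore
$$\big(\mathbb E_s\,\rho(i,j)^2\big)^{1/2}\le r+\tau(\ln d+2+\sqrt2)\le(H/2-1)\tau.$$
This proves item 1.

Applying smoothness to two independent draws shows that $g$ has standard deviation at most $GH\tau$ under $\mathbb E_s$. Since $\frac{d}{ds}\mathbb E_sg=\mathrm{Cov}_s(g,u)$, the Cauchy–Schwarz inequality gives
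$$|\mathbb E_1g-\mathbb E_0g|^2\le G^2H^2\tau^2\int_0^1\mathbb E_s[u^2]\,ds.\tag{3}$$

For item 3, take $u(j)=|x_i-x_j|/\tau$. Then $\mathbb E_1g=I_{B-x}^\tau g(i)$ and $u^2\le u/\tau$. Moreover, $\int_0^1\mathbb E_s[u]\,ds$ is exactly the logarithm in the statement.

For item 2, let $i'$ be another attribute. If $\rho(i,i')\le\tau$, apply (3) with $u(j)=(\rho(i,j)-\rho(i',j))/\tau$, which satisfies $|u|\le\rho(i,i')/\tau$. Otherwise, item 1 and smoothness bound the difference by $G\big((H-1)\tau+\rho(i,i')\big)\le GH\rho(i,i')$. ∎

Call a run of step 4 *regular* if every noise coordinate in round $t$ has absolute value at most $2\sqrt L\sigma_t$. This fails with probability at most $2(T+1)de^{-2L}$. For $t<T$, the bound $|S|\le1000Lk$ and the choice of $\lambda$ give
$$2\sqrt L\,\sigma_t\le\tfrac12H^t\sqrt{\lambda\lambda_t}=\tfrac12H^t\lambda_{t+1}.\tag{4}$$

**Corollary 4.4.** *Suppose $S$ covers $B$ and the run is regular. Then $f_t$ is $H^t$-Lipschitz for $0\le t\le T$, and $g_t$ is $(H^{t-1},\lambda_t)$-smooth for $B$ for $1\le t\le T$.*

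*Proof.* The sum $f_0$ is $1$-Lipschitz. If $t<T$ and $f_t$ is $H^t$-Lipschitz, then (4) makes $g_{t+1}$ $(H^t,\lambda_{t+1})$-smooth. Lemma 4.3 then makes $f_{t+1}$ $H^{t+1}$-Lipschitz. ∎

### 4.2 Privacy

**Lemma 4.5.** *Algorithm 3 is $(8,\delta)$-DP.*

*Proof.* We compare runs with and without a point $x$, starting from the last step. Below, $\beta$ denotes quantities that are $O(Tde^{-L})$.

*Step 4.* Suppose $S$ covers $B+x$ and $\Phi(B+x)-\Phi(B)\le L$. Call a transcript good if each of its $g_t$ with $t\le T$ is $(H^{t-1},\lambda_t)$-smooth for $B+x$. Since $\rho_B\le\rho_{B+x}$, Corollary 4.4 shows that both runs are good except with probability $\beta$.

Fix a good transcript up to $g_t$, where $1\le t\le T$. Every summand of $\Phi$ is monotone. So by item 3 of Lemma 4.3, the two values of $f_t|_{J_t}$ have squared Euclidean distance at most
$$H^{2t}\lambda_t\sum_{i\in J_t}\ln\frac{Z_B^{\lambda_t,S}(i)}{Z_{B+x}^{\lambda_t,S}(i)}\;\le\; H^{2t}\lambda_t\,\frac{LHT|J_t|}m\;\le\;\frac{\sigma_t^2}{4L(T+1)^2}.$$
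For $t=0$ the squared distance is at most $|S|\le\lambda_0|S|/m$, so the last bound holds there too. Each round is thus a Gaussian mechanism with parameters $(1/(T+1),e^{-L})$. Composition gives $\approx_{1,\beta}$.

*Steps 3–4.* If $S$ covers $A+x$, it covers $B+x$ for every $B\subseteq A$. Lemma 2.4 gives $\approx_{2,\beta}$ between the runs on $A$ and $A+x$.

*Steps 2–4.* Suppose $\Psi(A+x)-\Psi(A)\le L$. By Lemma 4.2, the two laws of $S$ satisfy $\approx_{1,e^{-L}}$. Under either law, $S$ covers $A+x$ except with probability $de^{-L}$, because adding $x$ increases distances by at most $1$. Composition gives $\approx_{3,\beta}$.

*Steps 1–4.* A second use of Lemma 2.4 gives $\approx_{4,\beta}$ for adding any point to any dataset. The algorithm is therefore $(8,O(Tde^{-L}))$-DP. Since $e^{-L}=(\delta/d)^3$, the additive term is at most $\delta$. ∎

### 4.3 Accuracy

**Lemma 4.6.** *Suppose the attributes of $X$ form at most $k$ classes of diameter at most $\lambda$. Then Algorithm 3 has error at most $3\alpha/4$ with probability $0.95$.*

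*Proof.* An attribute in a class of size $a$ has $\pi_X(i)\le e/a$. So $\sum_i\pi_A(i)\le3k$ for all $A\subseteq X$. Hence $\Psi(X)\le m$ and $\mathbb E|S|\le9Lk$. With probability $0.98$, step 2 does not abort and $S$ covers $A$. In that case each logarithm in $\Phi(A)$ is at most $\ln d+r/\lambda\le H$, so $\Phi(A)\le m$.

Apply Lemma 2.4 to both tilts with deviation $\alpha n/32$. Except with probability $4de^{-m}\le4de^{-L}$,
$$\|f_0-\tfrac n4\mu(X)\|_\infty\le\alpha n/16.$$

Now assume the run is regular. For $t<T$, we use (4), Corollary 4.4 and item 1 of Lemma 4.3 to get
$$|f_{t+1}(i)-f_t(i)|\le\sum_jP_B^{\lambda_{t+1},S}(i,j)\big(|g_{t+1}(j)-f_t(j)|+|f_t(j)-f_t(i)|\big)\le H^{t+1}\lambda_{t+1}.$$
Summing over $t$ and using (2) gives
$$\|f_T-f_0\|_\infty\le2H^T\sqrt{\lambda n}\le\alpha n/16.$$
The last noise vector is bounded by $2\sqrt L\sigma_T\le8\sqrt{L^8H^{2T}\lambda d/m}\le\alpha n/16$, again by (2). Multiplying the three errors by $4/n$ gives $3\alpha/4$. ∎

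This proves the first claim of Theorem 4.1.

### 4.4 Running Time

Only the two tilts are expensive. We replace them by repeated deletion with the exponential mechanism, in the spirit of [GLM+10]. Write $s_y(A)=\Phi(A)-\Phi(A-y)$. The procedure $\mathrm{Peel}_\Phi(X)$ starts from $A=X$. In each round it either stops and returns $A$, with weight $1$, or deletes a point $y\in A$, with weight $(e\,s_y(A)/L)^L$.

Add $C_1L^2\sqrt n$ to $\lambda$. The inequalities (2) still hold when (1) has $d^{2/5}$ in place of $d^{1/3}$.

**Lemma 4.7.** *Suppose that adding a point to $A$ always changes each $s_y(A)$ by a factor within $e^{\pm2/\lambda}$. Then, for $\varepsilon_0=O(1)$, item 1 of Lemma 2.4 holds for $\mathrm{Peel}_\Phi$, with additive term $O(\delta_0+de^{-L})$. With probability $1-O(1/d)$, at most $\Phi(X)$ points are deleted.*

*Proof.* In the runs on $X$ and $X+x$, record every choice except the deletion of $x$. After a given record, the first run holds some set $A$, and the second holds $A$ or $A+x$. From $A+x$, the second run either deletes $x$ and proceeds as the first, or makes a recorded choice with weights changed by factors within $e^{\pm2L/\lambda}$. In all cases, the conditional laws of the next recorded choice differ by factors within $e^{\pm4L/\lambda}$. There are at most $n+1$ recorded choices, so advanced composition gives $\approx_{1,e^{-L}}$ for the records.

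In any one round, the second run stops at a set $A+x$ with $s_x(A+x)>L$ with probability at most $e^{-L}$. Running $M(A)$ instead on that event changes its law by $O(ne^{-L})$ in total variation. After this change, its output given the record is a mixture of laws that are each $\approx_{\varepsilon_0,\delta_0}M(A)$. Composition proves the first claim.

A point with $s_y(A)<1$ has weight at most $e^{-L}$. So, except with probability $O(n^2e^{-L})=O(1/d)$, every deletion lowers $\Phi$ by at least $1$. ∎

Both of our potentials satisfy the hypothesis. For an attribute $i$ and a scale $\tau\ge\lambda$, let
$$z=\sum_jP_A^{\tau,S}(i,j)\big(e^{|y_i-y_j|/\tau}-1\big),\qquad\text{so that}\qquad Z_{A-y}^{\tau,S}(i)=(1+z)Z_A^{\tau,S}(i).$$
The marginals of $\Phi$ are positive combinations of terms $\ln(1+z)$. Those of $\Psi$ are positive combinations of terms $\pi_A(i)\,z/(1+z)$, with $S=[d]$. Adding a point changes each of $z$ and $\pi_A(i)$ by a factor within $e^{\pm1/\lambda}$. The functions $\ln(1+z)$ and $z/(1+z)$ are increasing, concave and zero at $0$, so they change by no larger a factor than $z$ does.

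Now use $\mathrm{Peel}$ in steps 1 and 3, and return $g_{T+1}/n$. The privacy proof is unchanged. At most $2m\le\alpha n/16$ points are deleted with high probability, so $\|f_0-n\mu(X)\|_\infty\le\alpha n/16$. The rest of Lemma 4.6 applies as before. This completes the proof of Theorem 4.1.

### 4.5 Lower Bound

**Theorem 4.8.** *Let $\Lambda=C\ln^2d$ for a large constant $C$. Let $p,h$ be positive integers with $n=ph\ge2$ and $\Lambda p^3h^2\le d$. There is a family of $n$-point Boolean datasets such that no $(1,n^{-2})$-DP algorithm is $0.1$-accurate on all of them, and each of them*

1. *has at most $\Lambda ph^2$ distinct attributes, and*
2. *is $(3/\gamma,\gamma)$-clustered for every $\gamma\in[1/p,1]$.*

*If $h=1$, every attribute is the indicator of an initial segment of the individuals.*

*Proof.* Split the individuals into $p$ consecutive blocks of size $h$. Give each block an independent Tardos code with $\beta=1/(100n)$ and length $q=O(h^2\log n)$. Define $Q=pq+p+1$ *templates* in $\{0,1\}^n$:

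- For $0\le b\le p$, $U_b$ is the indicator of the first $b$ blocks.
- For $b\in[p]$ and $j\in[q]$, $V_{b,j}$ is $1$ before block $b$ and $0$ after it. On block $b$ it equals position $j$ of that block's codewords.

Repeat each template $D=\lceil200p^2\ln(200Q)\rceil$ times, and assign the copies to the first $QD$ attributes in uniformly random order. This is possible because $QD\le\Lambda p^3h^2\le d$. Set the remaining attributes to zero.

Property 1 and the claim for $h=1$ are immediate. For property 2, group the blocks into runs of at most $\lfloor\gamma p\rfloor$. This takes at most $2/\gamma+1\le3/\gamma$ runs. Put $U_b$ and $V_{b,j}$ in the class of the run containing block $b$, and put $U_0$ in the first class. Attributes in one class differ only inside their run.

Suppose $M$ is private and accurate on all these datasets, and clip its output to $[0,1]^d$. For a template $a$, let $F(a)$ be the average output over its $D$ copies.

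Condition on the codes, the dataset and the output of $M$. The copies of a template then form a uniformly random $D$-subset of those attributes, among the first $QD$, that equal it as a vector. By Hoeffding's inequality, $F(a)$ is within $1/(20p)$ of the average over those attributes, except with probability $1/(100Q)$. So, with probability $0.99$,
$$|F(a)-F(a')|\le\frac1{10p}\quad\text{whenever the templates $a,a'$ are equal as vectors.}\tag{5}$$

For each block $b$, define a word $y^b\in\{0,1\}^q$ by
$$y^b_j=1\iff F(V_{b,j})>\tfrac12\big(F(U_{b-1})+F(U_b)\big),$$
and pass it to the accusation rule of that block.

If the output is accurate, then $F(U_p)-F(U_0)\ge0.8$. Some $b$ then has $F(U_b)-F(U_{b-1})\ge0.8/p$. If all codewords of this block have $0$ at position $j$, then $V_{b,j}=U_{b-1}$, and (5) forces $y^b_j=0$. If they all have $1$, then $V_{b,j}=U_b$, and (5) forces $y^b_j=1$. Thus $y^b$ is feasible. By Lemma 2.2, somebody is accused with probability at least $0.89-p\beta\ge0.88$. Hence some fixed individual $u$ is accused with probability at least $0.88/n$.

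Now replace $u$'s point by the zero vector before running $M$. The words are then computed without $u$'s codeword, so $u$ is accused with probability at most $\beta$. Privacy gives $0.88/n\le e/(100n)+n^{-2}$, which is false for $n\ge2$. ∎

## 5 Proofs of the Main Results

*Proof of Theorem 1.1.* For the upper bound, fix $\gamma$ and let $k=K(\gamma)$. Choose $C$ so that $Ck\gamma<1$ implies the condition on $k\gamma$ in Theorem 3.1. There are three cases.

- If $Ck\gamma<1$ and $k\le d^{1/3}$, Theorem 3.1 gives $O(k\log d)$.
- If $Ck\gamma<1$ and $k>d^{1/3}$, both $\sqrt{\gamma d}$ and $d^{1/3}$ are at most $(kd)^{1/4}$. Apply Theorem 4.1.
- If $Ck\gamma\ge1$, then $d^{1/3}\le\max\{(kd)^{1/4},\sqrt{d/k}\}=O(R(Ck,\gamma))$. Apply Theorem 4.1 again.

For the lower bound, let $R_*=\inf_\gamma R(K(\gamma)/3,\gamma)$. Taking $\gamma=0$ shows that $R_*\le\sqrt d$. We claim that every $\gamma$ satisfies one of
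$$\text{(a)}\quad K(\gamma)\ge\tfrac1{16}\max\{R_*,\,R_*^4/d\},\qquad\qquad\text{(b)}\quad K(\gamma)\ge\frac3\gamma\ \text{ and }\ \gamma\ge\frac{R_*^2}{4d}.$$
Put $k=K(\gamma)/3$. If $k\gamma<1$, then (a) follows from the definition of $R$. If $k\gamma\ge1$ and (b) fails, then $\sqrt{\gamma d}<R_*/2$, so $k\ge R_*^4/(16d)$. Also $k\ge1/\gamma>4d/R_*^2$. Multiplying these gives $k\ge R_*/2$, so (a) holds.

Choose
$$p=\lceil4d/R_*^2\rceil\le5d/R_*^2,\qquad h=\Big\lfloor\sqrt{R_*^4/(25d\Lambda p)}\Big\rfloor.$$
Suppose $h\ge1$. Then $\Lambda ph^2\le R_*^4/(25d)$ and $\Lambda p^3h^2\le d$. The datasets of Theorem 4.8 lie in $\mathcal F_K$, by property 1 in case (a) and property 2 in case (b). Hence $n^*>ph\ge R_*/(5\sqrt\Lambda)$.

Suppose instead that $h=0$. Then $R_*^3<12\sqrt\Lambda\,d$. Use Theorem 4.8 with $n=\lfloor R_*/(16\sqrt\Lambda)\rfloor$ blocks of size one, noting that $\Lambda n^3\le d$. If $n<2$, the desired bound is trivial. The datasets have at most $n+1\le R_*/16$ distinct attributes, which handles case (a). In case (b), use property 2 if $\gamma\ge1/n$, and use $n+1\le3/\gamma$ otherwise. Again $n^*=\Omega(R_*/\log d)$. ∎

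*Proof of Corollary 1.2.* If $v<1$, then $\gamma\lceil(3/\gamma)^v\rceil\to0$ as $\gamma\to0$, so Theorem 3.1 applies at a constant scale. If $v\ge1$, both infima in Theorem 1.1 have the order of
$$\min_\gamma\big[(d\gamma^{-v})^{1/4}+\sqrt{\gamma d}\big].$$
The two terms balance at $\gamma=d^{-1/(v+2)}$, where each equals $d^{(v+1)/(2v+4)}$. ∎

*Proof of Theorem 1.3.* In case 1, Lemma 2.1 bounds the Littlestone dimension, and Theorem 3.2 applies.

In case 2, suppose $\mathcal F$ omits a matrix with $a$ points and $b$ attributes. If the attributes of a member shattered $a+\lceil\log_2b\rceil$ points, every pattern on the first $a$ of them would occur at least $b$ times. The omitted matrix would then be a submatrix. So the VC dimension is bounded by some $v$. Lemma 2.1 and Theorem 4.1, at $\gamma=d^{-1/(v+2)}$, give the upper bound.

For the lower bound, use Theorem 4.8 with $h=1$ and $n=\lfloor(d/\Lambda)^{1/3}\rfloor$. Its datasets are submatrices of a staircase, up to permutation. To see this, send individual $u$ to index $u(d+1)$, and send an attribute $i$ that indicates $[b]$ to index $b(d+1)+i$. They therefore lie in $\mathcal F$. ∎

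Finally, the algorithms can serve as a pre-processing step in the sense of [SS21].

**Proposition 5.1.** *Let $k'=Ck_0\log(2k_0)$. Suppose the hypotheses of Theorem 3.1, 3.2 or 4.1 hold with privacy parameters $(\varepsilon/k',\delta/k')$, and with $2\ell+1$ in place of $\ell$ in the sample bound of Theorem 3.2. Suppose also that $X$ is $(k_0,\alpha)$-clustered. Then an $(\varepsilon,\delta)$-DP algorithm outputs, with probability $0.9$, a partition of $[d]$ into at most $k_0$ classes of diameter at most $6\alpha n$.*

*Proof.* For an attribute $j$, map each point $x$ to $(|x_i-x_j|)_{i\in[d]}$. The new dataset has mean $\rho_X(\cdot,j)/n$. Distances between attributes do not increase, so it inherits every clustering of $X$. In the Boolean case it is a union of two sets of Littlestone dimension at most $\ell$, so it has dimension at most $2\ell+1$. The coordinatewise median of $O(\log 2k_0)$ runs therefore estimates its mean within $\alpha$, except with probability $0.1/k_0$.

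Repeat the following at most $k_0$ times. Pick an unassigned attribute $j$, and form a new class from all unassigned attributes whose estimated distance to $j$ is at most $2\alpha n$. This class has diameter at most $6\alpha n$. It contains whatever remains of $j$'s class in the $(k_0,\alpha)$-clustering, so $k_0$ rounds assign every attribute. Privacy follows by composition. ∎
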